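\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\I}{\mathcal I}
\newcommand{\op}{o_{\mathbb P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Exact capacity limits of mixture variational inference\\for spike-and-slab regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mixtures of product distributions are used to repair mean-field inference when predictors are correlated. We determine how their best attainable error depends on the number $K$ of components. The setting is spike-and-slab regression with $p$ predictors, correlated within small groups and through $o(p)$ common factors, in a regime where inclusion remains uncertain. Uniformly in $K$, the optimal reverse Kullback--Leibler divergence equals the value of a convex rate--distortion problem up to $o(p)$. Under strong factors, such as equicorrelation, nearly optimal mixtures recover the posterior inclusion probabilities if and only if $\log K/p\to\infty$. A single product fitted with a corrected objective also recovers them. Under weak factors we find the limit of the divergence itself, without normalization. Subexponentially many components then give no improvement on mean field. The divergence vanishes exactly when $\log K/p$ reaches a critical rate, which is the least information needed for a sufficiently precise unbiased estimate of one coefficient. The results cover both Bernoulli--Gaussian and arbitrary product components.
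\end{abstract}

\section{Introduction}
A product approximation cannot express that correlated predictors compete to explain the same signal. An average of products can, and every spike-and-slab posterior is a limit of such averages. The value of this remedy depends on how many components it needs. It also depends on whether the mixture chosen by the variational objective reports correct inclusion probabilities before that number is reached.

\citet{li2026} fit such mixtures adaptively. They split the reverse Kullback--Leibler (KL) error into an optimization term and the best error $a_K$ attainable with $K$ components. Their lower bound is $a_K\geq a_1-\log K$, an inequality that goes back to \citet{jaakkola1998}. Their upper bound assigns one component to each retained support. Their Bernstein--von Mises theorem assumes $a_K\to0$, and they leave open whether capacity or optimization limits the fitted mixtures. Both points call for the actual value of $a_K$.

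For one component and bounded priors, \citet{mukherjee2022} give conditions for an error of $o(p)$. The main one is that the off-diagonal Gram matrix has squared Frobenius norm $o(p)$. Strong common factors and many correlated groups both violate it. Failures of a single product are studied by \citet{qiu2023} for proportional designs and by \citet{odgers2026} for Gaussian posteriors. Decomposition theorems write weakly interacting measures as mixtures of approximate products \citep{eldangross2018,eldan2020,austin2020,jalowy2024}. They supply sufficient constructions, mostly in weaker metrics, and do not identify the best error at a given size. Sharp orders in $K$ are known for univariate Gaussian location mixtures \citep{ma2024}.

The closest exact theory is that of common information \citep{wyner1975}, whose relaxed Gaussian version is solved by \citet{sula2019}. It counts the products needed to imitate many independent copies of a fixed law, and our treatment of independent groups follows Wyner's argument. A common factor couples all coordinates at once and needs different ideas. One exact representation remains available. Orthogonal data augmentation \citep{ghosh2011} writes the posterior as a continuous mixture of products, as does the Gaussian decomposition of \citet{bauerschmidt2019}. We show that this Gaussian construction does not attain the optimal rate in general.

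We obtain matching upper and lower bounds for $a_K$. A convex program bounds the objective of every $K$-component mixture for every design. For groups and factors this bound is attained to leading order at all sizes (Theorems~\ref{thm:capacity} and~\ref{thm:curve}). Under strong factors, the optimal mixtures have overconfident inclusion probabilities at every exponential size (Theorem~\ref{thm:pip}). Under weak factors $a_1$ stays bounded, so the bound $a_1-\log K$ leaves room for a few components to suffice. In fact exponentially many are needed for any improvement. Theorem~\ref{thm:weak} gives the whole limiting curve and the exact threshold for $a_K\to0$.

\section{Model and mixtures}
\subsection{Spike-and-slab regression}
We use the model of \citet{li2026}, with noise variance $\sigma^2$ and slab variance $\tau^2$. After replacing $(y,X,\beta)$ by $(y/\sigma,\tau X/\sigma,\beta/\tau)$, it reads
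\begin{equation}
 y\mid\beta\sim N_n(X\beta,I),\qquad \beta\sim P=\bigotimes_{j=1}^pP_j,\qquad P_j=(1-\omega)\delta_0+\omega N(0,1).
 \label{eq:model}
\end{equation}
Put $\gamma_j=1\{\beta_j\ne0\}$, $A=X^\top X$, $\ell(\beta)=\|y-X\beta\|^2/2$ and $\ell_*=\min\ell$. The posterior is $\Pi=\mathcal Z^{-1}e^{-\ell}P$, and the variational objective is
\[
 \mathcal L(Q)=\E_Q\ell+\KL(Q\|P)=\KL(Q\|\Pi)-\log\mathcal Z .
\]
Limits are taken as $p\to\infty$, with $\omega\in(0,1)$ fixed and the entries $A_{jj}$ bounded. Individual effects are then comparable to their standard errors, so the posterior inclusion probabilities (PIPs) do not degenerate. Statements in probability refer to data generated from \eqref{eq:model}, with true coefficient vector $\beta^0$.

\subsection{Mixture families}
Given a family $\mathcal F$ of coordinate laws, let $\mathcal Q_K$ consist of the mixtures of at most $K$ products of members of $\mathcal F$. Set
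\[
 a_K=\inf_{Q\in\mathcal Q_K}\KL(Q\|\Pi).
\]
The \emph{Bernoulli--Gaussian} family of \citet{li2026} contains the laws $(1-\alpha)\delta_0+\alpha N(t,v)$ with $0\leq\alpha\leq1$ and $v>0$. The \emph{unrestricted} family contains all laws with finite divergence from $P_j$.

The \emph{augmented} family, used as a baseline by \citet{spence2020}, writes $\beta_j=\gamma_j\beta_j^+$ and takes $\gamma_j$ independent of a Gaussian $\beta_j^+$. In that case all divergences and mutual informations refer to $(\gamma,\beta^+)$. The results before Section~\ref{sec:weak} hold for each of the three families. The limiting values may depend on the family.

\subsection{Groups and factors}
Partition the predictors into blocks $g$ and write
\begin{equation}
 A=D+B,\qquad D=\textstyle\bigoplus_gD_g\succeq0,\qquad B\succeq0,\qquad b_j=B_{jj}.
 \label{eq:split}
\end{equation}
Every design has such a decomposition, since $D=0$ is allowed. The matrix $D$ describes correlation within groups, and $B$ describes common factors.

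\begin{assumption}[Groups and factors]
\label{ass:design}
The block sizes and the entries $A_{jj}$ are at most a fixed $C_0$, and $\log\det(I+B)=o(p)$.
\end{assumption}

The eigenvalues of $B$ may be of order $p$. With $D=0$, the assumption covers every design with bounded $A_{jj}$ and $n=o(p)$.

It also covers Gaussian designs. Let the original rows be independent $N(0,\Sigma_0+LL^\top)$ with bounded variances, where $\Sigma_0$ is block diagonal with bounded block sizes and $L$ has $o(p)$ columns. Suppose $n/p\to\infty$ and $n\tau^2/\sigma^2\to\kappa>0$. Projecting out the factor scores removes from $A$ a positive semidefinite matrix of rank $o(p)$. What remains is a Wishart matrix lying between $(1\pm o(1))\kappa\Sigma_0$ with probability tending to one. We may therefore take $D=(1-o(1))\kappa\Sigma_0$. Equicorrelation $\rho$ gives singleton blocks with $D_j\to\kappa(1-\rho)$ and $b_j\to\kappa\rho$.

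\section{Computation}
A \emph{local mixture} $\mu$ on a block $g$ is a finite mixture $\bar\mu=\sum_uw_uq_u$ of products from $\mathcal F$, together with its label $U$. Write $m(\mu)$ for its mean. Its label information is $\I(\mu)=\sum_uw_u\KL(q_u\|\bar\mu)$, and its cost is
\[
 c_g(\mu)=\KL(\bar\mu\|P_g)+\tfrac12\tr\{D_g\Cov_{\bar\mu}(\beta_g)\}+\tfrac12\sum_{j\in g}b_j\E\Var(\beta_j\mid U).
\]
For $0\leq\lambda\leq1$, define a penalty and a penalized least-squares value by
\begin{equation}
 \phi_{g,\lambda}(m_g)=\inf_{m(\mu)=m_g}\{c_g(\mu)+\lambda\I(\mu)\},\qquad
 \mathcal M(\lambda)=\min_{m\in\R^p}\Bigl\{\ell(m)+\sum_g\phi_{g,\lambda}(m_g)\Bigr\}.
 \label{eq:program}
\end{equation}

\begin{proposition}[Convex lower bound]
\label{prop:lower}
For every $X$, $y$ and decomposition \eqref{eq:split}, the minimization over $m$ in \eqref{eq:program} is convex. Every $Q\in\mathcal Q_K$ satisfies
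\[
 \mathcal L(Q)\geq\mathcal M_K:=\max_{0\leq\lambda\leq1}\{\mathcal M(\lambda)-\lambda\log K\}.
\]
\end{proposition}

Taking one block, $B=0$ and $\lambda=1$ recovers $a_K\geq a_1-\log K$. With small blocks, each penalty involves only a few coordinates and does not depend on $y$ or $K$. The difference $\mathcal L(Q)-\mathcal M_K$ bounds the global optimization error of any fitted mixture.

\section{Theoretical analysis}
We first show that Proposition~\ref{prop:lower} is sharp. We then study inclusion probabilities and weak factors. Proofs are in Appendices~\ref{app:mixture} and~\ref{app:theory}.

\subsection{Mixture capacity}
\begin{theorem}[Mixture capacity]
\label{thm:capacity}
Suppose Assumption~\ref{ass:design} holds and $\min_\beta\{\ell(\beta)+\|\beta\|^2/2\}\leq\ell_*+O(p)$. Then
\[
 \sup_{K\geq1}\Bigl|\inf_{Q\in\mathcal Q_K}\mathcal L(Q)-\mathcal M_K\Bigr|=o(p),\qquad -\log\mathcal Z=\mathcal M(0)+o(p).
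\]
Thus $a_K=\mathcal M_K-\mathcal M(0)+o(p)$ uniformly in $K$.
\end{theorem}

The theorem is deterministic. Its condition on $y$ holds with probability tending to one whenever $y\sim N(X\beta^0,I)$ and $\|\beta^0\|^2=O(p)$. It separates capacity error from optimization error to leading order on the observed data.

Under the model, the formula splits across blocks. For $h\in\R^g$, let $\Pi_{g,h}$ be the law proportional to $\exp(h^\top\beta_g-\beta_g^\top D_g\beta_g/2)P_g$. Define
\begin{equation}
 J_g(\mu;\lambda,h)=\KL(\bar\mu\|\Pi_{g,h})+\tfrac12\sum_{j\in g}b_j\E\Var(\beta_j\mid U)+\lambda\I(\mu),
 \label{eq:J}
\end{equation}
and $G_g(\lambda,h)=\inf_\mu J_g(\mu;\lambda,h)$. Let $\bar G_g(\lambda)=\E G_g(\lambda,h_g)$, where $h_g=D_g\beta_g^0+D_g^{1/2}\varepsilon_g$ and $\varepsilon_g$ is standard normal.

\begin{theorem}[Rate--distortion formula]
\label{thm:curve}
Under Assumption~\ref{ass:design} and model \eqref{eq:model},
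\[
 \sup_{K\geq1}\Bigl|a_K-\max_{0\leq\lambda\leq1}\Bigl\{\sum_g\bar G_g(\lambda)-\lambda\log K\Bigr\}\Bigr|=\op(p).
\]
\end{theorem}

The component label acts as a compressed description of $\beta$, with a budget of $\log K$ nats. The factors charge for the squared error of this description, and they enter only through the diagonal of $B$. The mixture may also alter the block posteriors to make them cheaper to describe. For a singleton, the unrestricted family and $\lambda>0$,
\begin{equation}
 G_j(\lambda,h)=-\log\sup_\nu\int\Bigl\{\int e^{-b_j(x-u)^2/(2\lambda)}\,\nu(\mathrm du)\Bigr\}^{\lambda}\Pi_{j,h}(\mathrm dx).
 \label{eq:scalar}
\end{equation}
This is a concave maximization over finitely supported laws $\nu$ on $\R$.

A strong factor obstructs mixtures even when Assumption~\ref{ass:design} fails. The next bound includes equicorrelated designs with $n$ proportional to $p$.

\begin{proposition}[General designs]
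\label{prop:general}
Suppose $A_{jj}\leq C_0$ and the $r$ largest eigenvalues of $A$ sum to at least $c_0p$, with $c_0>0$ fixed. Under \eqref{eq:model}, there are constants $c,C>0$ such that, with probability tending to one, $a_K\geq c\,pK^{-C/p}-r-\log p$ for all $K$.
\end{proposition}

\subsection{Inclusion probabilities}
A large divergence need not imply inaccurate marginals. We therefore study the PIP error
\[
 \mathrm{Err}(Q)=\frac1p\sum_{j=1}^p|Q(\gamma_j=1)-\Pi(\gamma_j=1)|.
\]

\begin{theorem}[Inclusion probabilities]
\label{thm:pip}
Suppose Assumption~\ref{ass:design} holds with singleton blocks and $D_j,b_j\geq c_0>0$, and the data follow \eqref{eq:model}. Let $K_p$ be deterministic, and let $Q_p\in\mathcal Q_{K_p}$ satisfy $\KL(Q_p\|\Pi)\leq a_{K_p}+\op(p)$.
\begin{enumerate}
\item[(i)] Suppose $\log K_p=O(p)$. For every $M>1$ there is $c>0$ such that, with probability tending to one, at least $cp$ predictors satisfy
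\[
 \Pi(\gamma_j=0)\geq c\qquad\text{and}\qquad Q_p(\gamma_j=0)\leq\Pi(\gamma_j=0)/M.
\]
\item[(ii)] $\mathrm{Err}(Q_p)\to0$ in probability if and only if $\log K_p/p\to\infty$.
\item[(iii)] Let $Q^\circ$ minimize $\mathcal L(Q)-\frac12\sum_jb_j\Var_Q(\beta_j)$ over Bernoulli--Gaussian products. Then $\mathrm{Err}(Q^\circ)\to0$ in probability.
\end{enumerate}
\end{theorem}

One component is thus enough to represent the PIPs, but reverse KL does not select it. At every exponential size, the preferred mixture understates exclusion probabilities by any prescribed factor on a positive fraction of predictors. Better optimization cannot remove this error. The objective in (iii) reduces to a convex problem in the means. Its variance correction is in the spirit of adaptive Thouless--Anderson--Palmer methods \citep{opper2001}.

\subsection{Weak factors}
\label{sec:weak}
When $B$ has bounded rank and bounded eigenvalues, its contribution falls within the error term of Theorem~\ref{thm:curve}. We now find it exactly. In this section $\mathcal F$ is the Bernoulli--Gaussian or the unrestricted family.

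\begin{assumption}[Weak factors]
\label{ass:weak}
We have $A=\diag(d_1,\ldots,d_p)+p^{-1}FF^\top$, where $F$ has rows $f_j\in\R^r\setminus\{0\}$ and $r$ is fixed. The pairs $(d_j,f_j)$ are independent draws from a fixed law with bounded support, and $d_j\geq0$.
\end{assumption}

Consider one generic coordinate. Draw $(d,f)$ and an independent $\beta\sim P_1$. Set $h=d\beta+\sqrt d\,\varepsilon$ with $\varepsilon$ standard normal, and put $\theta=(d,f,h)$. Write $\Pi_\theta$ for the law of $\beta$ given $\theta$. A \emph{channel} is a random element $U$, defined jointly with $(\theta,\beta)$, such that $U$ determines $\theta$ and the law of $\beta$ given $U$ lies in $\mathcal F$. Its rate $\I(U)$ is the mutual information between $\beta$ and $U$ given $\theta$.

Let $\mathcal H$ be the Hilbert space of square-integrable $\varphi(\theta,\beta)$ with $\E(\varphi\mid\theta)=0$. Put $\zeta=f\{\beta-\E(\beta\mid\theta)\}\in\mathcal H^r$ and $\Gamma=\E\zeta\zeta^\top$. Define operators on $\mathcal H$ by
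\[
 \Omega=I+\sum_{a=1}^r\zeta_a\otimes\zeta_a,\qquad T_U\varphi=\E\{\E(\varphi\mid U)\mid\theta,\beta\}.
\]
The operator $\Omega^{1/2}(I-T_U)\Omega^{1/2}$ is at most $\Omega$. Its spectrum above one therefore consists of at most $r$ eigenvalues $x_i$. Set
\[
 \Psi(U)=\tfrac12\sum_i(x_i-1-\log x_i).
\]

\begin{theorem}[Exact limit and threshold]
\label{thm:weak}
Suppose Assumption~\ref{ass:weak} and model \eqref{eq:model} hold, and $\log K_p/p\to R\in[0,\infty)$. Then, in probability,
\[
 a_{K_p}\to\Psi_R:=\min\{\Psi(U):\I(U)\leq R\}.
\]
At $R=0$ this is the mean-field limit $\frac12\{\tr\Gamma-\log\det(I+\Gamma)\}>0$. Moreover, $\Psi_R=0$ if and only if $R\geq R^*$, where
\begin{equation}
 R^*=\min\bigl\{\I(U):\ \E\{\psi(U)\mid\theta,\beta\}=\beta,\ \ \E[\{\psi(U)-\beta\}^2ff^\top]\preceq I_r\ \text{ for some }\psi\bigr\}
 \label{eq:threshold}
\end{equation}
and $0<R^*<\infty$.
\end{theorem}

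To reproduce the posterior, the label must contain an unbiased estimate of each coefficient. Along the factors, the total error of these estimates must fit inside the regression noise. For the unrestricted family one may take $U=(\theta,\psi)$, and \eqref{eq:threshold} is then a convex problem in the conditional law of $\psi$. A matrix analogue of $T_U$ governs the permutation mixtures of \citet{han2024}.

The Gaussian channel $\psi=\beta+\text{noise}$ corresponds to orthogonal data augmentation. It need not be optimal, even with Bernoulli--Gaussian components. Take $d=0$ and a constant scalar $f$, and let $H_2$ denote binary entropy. As $f\to\infty$, the best Gaussian channel has rate $H_2(\omega)+\frac\omega2\log f^2+o(1)$. Reporting zeros exactly and adding noise of variance $1/(\omega f^2)$ to active coefficients is also feasible. Its rate is $H_2(\omega)+\frac\omega2\log(1+\omega f^2)$, which is smaller for large $f$.

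\section{Discussion}
Common factors are costly because competing predictors are negatively dependent under the posterior. Mixing only adds a positive semidefinite term to the within-component covariance. A mixture can therefore make a long weighted sum of coefficients precise only by describing many of its terms precisely. The formulas above give the exact price of this description.

The results have definite limits. They concern fixed $\omega$ and bounded information per coefficient, whereas \citet{li2026} prove contraction and selection under increasing sparsity. The exact formulas exclude Gaussian designs with $n$ proportional to $p$, for which we prove only lower bounds. For factor strengths between those of Theorems~\ref{thm:pip} and~\ref{thm:weak}, the error is determined only up to $o(p)$. The upper bounds use random mixtures and do not show that a particular fitting procedure attains them.

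Theorem~\ref{thm:pip} suggests correcting the objective for common factors and reserving mixtures for small groups. Estimating the decomposition \eqref{eq:split} and testing this division of work in finite samples are natural next steps.

\section*{AI use statement}
This paper, including its proofs, was written by an AI system. No numerical experiments were run.

\appendix
\section{Mixture calculations}
\label{app:mixture}
Constants $c,C>0$ may change between lines and do not depend on $p$ or $K$. We often use the binary data-processing bound
\begin{equation}
 \KL(Q\|Q')\geq Q(E)\log\{1/Q'(E)\}-\log2 .
 \label{eq:binary}
\end{equation}

\subsection{Lower bound and convexity}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Q=\sum_kw_kQ_k$ have label $U$ and mean $m$. Restricting its components to a block gives a local mixture $\mu_g$. We have $B\succeq0$ and $\Cov_Q(\beta)\succeq\diag\{\E\Var(\beta_j\mid U)\}$. Hence
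\[
 \E_Q\ell\geq\ell(m)+\tfrac12\sum_g\tr\{D_g\Cov_Q(\beta_g)\}+\tfrac12\sum_jb_j\E\Var(\beta_j\mid U).
\]
Since $P$ is a product, $\KL(Q\|P)\geq\sum_g\KL(\bar\mu_g\|P_g)$. Since the label carries at most $\log K$ nats,
\[
 \KL(Q\|P)\geq\sum_kw_k\KL(Q_k\|P)-\log K=\sum_g\{\KL(\bar\mu_g\|P_g)+\I(\mu_g)\}-\log K.
\]
Averaging these two bounds with weights $1-\lambda$ and $\lambda$ gives
\begin{equation}
 \mathcal L(Q)\geq\ell(m)+\sum_g\{c_g(\mu_g)+\lambda\I(\mu_g)\}-\lambda\log K,
 \label{eq:converse}
\end{equation}
which proves the lower bound.

Identify a local mixture with its mixing measure. The function $c_g(\mu)+\lambda\I(\mu)+m(\mu)^\top D_gm(\mu)/2$ equals $(1-\lambda)\KL(\bar\mu\|P_g)$ plus a linear function of $\mu$. It is therefore convex, and so is
\[
 \widetilde\phi_{g,\lambda}(m_g)=\phi_{g,\lambda}(m_g)+m_g^\top D_gm_g/2.
\]
The remaining term $\ell(m)-m^\top Dm/2$ has Hessian $B\succeq0$.

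The bound $\E_Pe^{t^\top\beta}\leq e^{\|t\|^2/2}$ implies $\KL(\bar\mu\|P_g)\geq\|m(\mu)\|^2/2$. The single product $N(m_g,I)$ has cost $\|m_g\|^2/2+C_g$, where $C_g=|g|\log(1/\omega)+\sum_{j\in g}A_{jj}/2$. Thus
\begin{equation}
 \|m_g\|^2/2\leq\phi_{g,\lambda}(m_g)\leq\|m_g\|^2/2+C_g,
 \label{eq:growth}
\end{equation}
and the minimum in \eqref{eq:program} is attained. The maximum over $\lambda$ is attained because $\mathcal M$ is an infimum of affine functions.
\end{proof}

To obtain \eqref{eq:scalar}, use the representation in \citet{blahut1972}. The information $\I(\mu)$ is the minimum over $\nu$ of $\E\KL\{\mathrm{Law}(U\mid\beta)\|\nu\}$, and $\E\Var(\beta\mid U)$ is the least squared error over real values assigned to the labels. For fixed $\nu$, the Gibbs variational formula optimizes the law of $U$ given $\beta=x$ and leaves $-\lambda\log\int e^{-b_j(x-u)^2/(2\lambda)}\nu(\mathrm du)$. A second application optimizes $\bar\mu$.

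\subsection{Sampling components}
The inequality below is the standard soft-covering bound \citep{wyner1975,hou2013}.

\begin{lemma}[Sampling]
\label{lem:sample}
Let $q=\int q_u\,\nu(\mathrm du)$, with densities taken relative to a probability measure $P'$. Let $Q^K$ be the equally weighted mixture of $K$ components drawn independently from $\nu$. If $U\sim\nu$ and $\beta\mid U\sim q_U$, then
\[
 \E\KL(Q^K\|P')\leq\E\log\{q(\beta)+q_U(\beta)/K\}.
\]
Consequently, $a_K\to0$ as $K\to\infty$ for fixed data, and $G_g(\lambda,h)\downarrow0$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
By symmetry, the left side is the expected log density of $Q^K$ at a draw from its first component. Apply Jensen's inequality to the other $K-1$ components.

On each support, the posterior is Gaussian. For small $\epsilon$ it is therefore a Gaussian location mixture of products with variances $\epsilon$. The resulting representation of $\Pi$ has finite label information. With $P'=\Pi$ the bound becomes $\E\log(1+q_U/K)$, which tends to zero by dominated convergence. The same argument applies to $\Pi_{g,h}$, with $\epsilon$ arbitrarily small.
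\end{proof}

\subsection{Balancing component means}
Independent block labels let the component means fluctuate along the factors, which can cost order $p$. The next lemma removes these fluctuations at an entropy cost of $o(p)$.

\begin{lemma}[Balancing]
\label{lem:balance}
Consider at most $p$ independent labels $U_g$, each taking every one of its values with probability at least $w_0$. Let $\xi_g(U_g)\in\R^r$ be centered, with norm at most $C_1$. If $w_0,C_1$ are fixed and $r=o(p)$, there is a set $\mathcal U$ of probability $e^{-o(p)}$ on which $\|\sum_g\xi_g(u_g)\|^2=o(p)$ uniformly.
\end{lemma}

\begin{proof}
For a label vector $u$, let $d(u)$ be the minimum of $\sum_g\{1-\pi_g(u_g)\}$ over probability vectors $\pi_g$ with $\sum_g\sum_v\pi_g(v)\xi_g(v)=0$. The laws of the labels are feasible. Linear programming duality gives
\[
 d(u)=\sup_{t\in\R^r}\sum_g\min_v\{1(v\ne u_g)+t^\top\xi_g(v)\}
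 =\sup_t\sum_g\Bigl\{\min_vt^\top\xi_g(v)+\chi_g(t,u_g)\Bigr\},
\]
where $\chi_g(t,u)=\min[1,\max_vt^\top\{\xi_g(u)-\xi_g(v)\}]\in[0,1]$. Each summand is at most $t^\top\xi_g(u_g)$ and so has nonpositive mean. Therefore
\[
 d(U)\leq\sup_t\sum_g\{\chi_g(t,U_g)-\E\chi_g(t,U_g)\}.
\]

Fix an integer $L$ and round each $\chi_g$ down to a multiple of $1/L$. The rounded functions are determined by the signs of at most $pL/w_0^2$ affine functions of $t$. Halfspaces through the origin in $\R^{r+1}$ have VC dimension $r+1$. By Sauer's lemma there are at most $[epL/\{w_0^2(r+1)\}]^{r+1}=e^{o(p)}$ sign patterns. Hoeffding's inequality and a union bound give $d(U)\leq2p/L$ with probability tending to one. Hence $\Pr\{d(U)\leq\delta_pp\}\geq1/2$ for some $\delta_p\to0$.

Take $u$ with $d(u)\leq\delta_pp$, and draw $V_g$ independently from the optimal $\pi_g$. The expected number of changed labels is $d(u)$. The sum $\sum_g\xi_g(V_g)$ is centered, so
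\[
 \E\Bigl\|\sum_g\xi_g(V_g)\Bigr\|^2\leq\sum_g\E\|\xi_g(V_g)-\xi_g(u_g)\|^2\leq4C_1^2d(u).
\]
By Markov's inequality, $u$ is within Hamming distance $3\delta_pp$ of the set
\[
 \mathcal U=\Bigl\{v:\Bigl\|\sum_g\xi_g(v_g)\Bigr\|^2\leq12C_1^2\delta_pp\Bigr\}.
\]
The Hamming ball of that radius about $v$ has probability at most $\Pr(U=v)\sum_{i\leq3\delta_pp}\binom piw_0^{-i}$. The sum is $e^{o(p)}$, so $1/2\leq e^{o(p)}\Pr(\mathcal U)$.
\end{proof}

\section{Theoretical results}
\label{app:theory}
Under Assumption~\ref{ass:design}, only $o(p)$ eigenvalues of $B$ exceed any fixed positive number. We can thus split its spectrum as $B=B_1+B_2$, with both parts positive semidefinite, $\operatorname{rank}B_1=o(p)$ and $\|B_2\|_{\mathrm{op}}\to0$.

\subsection{Proof of mixture capacity}
\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Fix any sequence $K=K_p$ and any $\epsilon\in(0,1)$. We construct a mixture with objective at most $\mathcal M_K+C\epsilon p+o(p)$, where $C$ does not depend on $\epsilon$.

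\emph{Choice of local mixtures.} The right side of \eqref{eq:converse} is convex in $(\mu_g)$ and affine in $\lambda$, which ranges over a compact interval. The minimax theorem \citep{fan1953} lets us exchange the infimum and the maximum. Hence there are local mixtures, with combined mean $m$, such that
\[
 \Phi:=\ell(m)+\sum_gc_g(\mu_g)+\Bigl\{\sum_g\I(\mu_g)-\log K\Bigr\}_+\leq\mathcal M_K+1.
\]
By \eqref{eq:growth} and the condition on $y$, we have $\mathcal M_K\leq\ell_*+Cp$. Thus
\begin{equation}
 \ell(m)-\ell_*+\sum_g\KL(\bar\mu_g\|P_g)\leq Cp.
 \label{eq:apriori}
\end{equation}

\emph{Reduction to finitely many components.} At most $C\epsilon p$ blocks have $\KL(\bar\mu_g\|P_g)>1/\epsilon$. On each of them, replace $\mu_g$ by the single product $N(m_g,I)$. This preserves the mean, makes $\I$ zero and raises $c_g$ by at most $C$.

Now consider all local mixtures with $\KL(\bar\mu\|P_g)\leq1/\epsilon$. Their second moments are at most $C/\epsilon$. The vectors
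\[
 \bigl(\KL(\bar\mu\|P_g),\ m(\mu),\ \Cov_{\bar\mu}(\beta_g),\ \{\E\Var(\beta_j\mid U)\}_{j\in g}\bigr)
\]
therefore form a bounded set. For each block size, divide this set into finitely many cells of diameter at most $\delta^2$, with $\delta<1$. In each cell choose a representative $\mu^*$ whose information is within $\delta$ of the infimum over the cell. These choices do not depend on $p$.

Replace each remaining $\mu_g$ by $(1-\delta)\mu^*+\delta\nu_g$, where $\mu^*$ represents its cell. Here $\nu_g$ mixes the products $N(x,I)$, $x\in\{-L,L\}^g$, and has mean $m(\mu^*)+\{m_g-m(\mu^*)\}/\delta$. For $L=L(\epsilon)$ large, this mean lies in $[-L/2,L/2]^g$, so all weights of $\nu_g$ can be at least $4^{-|g|}$. The replacement has mean exactly $m_g$. Its information is at most $\I(\mu^*)+\delta|g|\log2+H_2(\delta)$. By convexity of KL and boundedness of the moments, a small $\delta=\delta(\epsilon)$ makes both $c_g$ and $\I$ increase by at most $\epsilon$.

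Altogether $\Phi$ has increased by at most $C\epsilon p$, and $m$ is unchanged. Every block with more than one label now uses components from a fixed finite list, with weights at least a fixed $w_0>0$. From here on, $\mu_g$ and $\Phi$ refer to the modified mixtures.

\emph{Balancing.} Let $w$ be the product law of the block labels $u=(u_g)$. Let $q_u$ be the corresponding product on all $p$ coordinates, and put $\eta=\E_{q_u}\beta-m$. The entries of $\eta$ are bounded, and
\begin{equation}
 \E_{q_u}\ell=\ell(m)+\nabla\ell(m)^\top\eta+\tfrac12\eta^\top B\eta+\sum_ge_g(u_g),
 \label{eq:energy}
\end{equation}
where $e_g=\frac12\eta_g^\top D_g\eta_g+\frac12\sum_{j\in g}A_{jj}\Var_{q_u}(\beta_j)$. Note that $\E_we_g=c_g(\mu_g)-\KL(\bar\mu_g\|P_g)$.

Put $v=\nabla\ell(m)/\sqrt p$. By Cauchy--Schwarz and \eqref{eq:apriori}, $v_j^2\leq2A_{jj}\{\ell(m)-\ell_*\}/p\leq C$. Hence $B_1+vv^\top=WW^\top$ for a matrix $W$ with $o(p)$ columns and rows of bounded norm. Apply Lemma~\ref{lem:balance} with $\xi_g=W_g^\top\eta_g$. On the resulting set $\mathcal U$, the second and third terms of \eqref{eq:energy} are $o(p)$.

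Let $\nu=w(\cdot\mid\mathcal U)$. Since $w(\mathcal U)=e^{-o(p)}$, Hoeffding's inequality gives
\begin{equation}
 \E_\nu\Bigl|\sum_g\{k_g(U_g)-\E_wk_g\}\Bigr|=o(p)
 \label{eq:additive}
\end{equation}
for any functions $k_g$ of uniformly bounded oscillation. This applies in particular to $e_g$.

\emph{Sampling.} Apply Lemma~\ref{lem:sample} to $\nu$ with $P'=P$. Let $\bar q$ be the density of $\bigotimes_g\bar\mu_g$. Since $\int q_u\,\nu(\mathrm du)\leq\bar q/w(\mathcal U)$,
\[
 \E\KL(Q^K\|P)\leq\E\log\bar q(\beta)+\E\Bigl\{\log\frac{q_U(\beta)}{\bar q(\beta)}-\log K\Bigr\}_++o(p).
\]
Given $U$, the log ratio is a sum of independent block terms. Each is at most $\log(1/w_0)$ and falls below $-t$ with probability at most $e^{-t}$. Their conditional means and variances are thus bounded. By \eqref{eq:additive}, the log ratio is within $o(p)$ of $\sum_g\I(\mu_g)$ in $L^1$.

The conditional mean of the block term of $\log\bar q$ is $\KL(q_{u_g}\|P_g)-\KL(q_{u_g}\|\bar\mu_g)$, which has bounded oscillation. So $\E\log\bar q=\sum_g\KL(\bar\mu_g\|P_g)+o(p)$. Together with \eqref{eq:energy}, this gives $\E\mathcal L(Q^K)\leq\Phi+o(p)$. Since $K_p$ and $\epsilon$ were arbitrary, Proposition~\ref{prop:lower} yields the first assertion.

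Finally, fix $p$ and let $K\to\infty$. Lemma~\ref{lem:sample} gives $\inf_{\mathcal Q_K}\mathcal L\to-\log\mathcal Z$. The function $\mathcal M$ is finite, nondecreasing and upper semicontinuous, so $\mathcal M_K\to\mathcal M(0)$. The second assertion follows from the uniformity of the first.
\end{proof}

\subsection{Proof of the rate--distortion formula}
\begin{proof}[Proof of Theorem~\ref{thm:curve}]
With probability tending to one, $\ell(\beta^0)+\|\beta^0\|^2/2\leq\ell_*+2p$, so Theorem~\ref{thm:capacity} applies. On an extended probability space we may write
\[
 X^\top y=h+B\beta^0+B^{1/2}\varepsilon',\qquad h=D\beta^0+D^{1/2}\varepsilon,
\]
with $\varepsilon,\varepsilon'$ standard normal and independent of each other and of $\beta^0$. For some $\ell_0$ not depending on $m$,
\begin{gather*}
 \ell(m)=\ell_0+\tfrac12m^\top Dm-h^\top m+\ell_B(m),\\
 \ell_B(m)=\tfrac12\|B^{1/2}(m-\beta^0)\|^2-\varepsilon'^\top B^{1/2}(m-\beta^0).
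\end{gather*}
Let $\ell_1$ be $\ell_0$ minus the sum of the log normalizers of the $\Pi_{g,h_g}$. For local mixtures with combined mean $m$,
\begin{equation}
 \ell(m)+\sum_g\{c_g(\mu_g)+\lambda\I(\mu_g)\}=\ell_1+\sum_gJ_g(\mu_g;\lambda,h_g)+\ell_B(m).
 \label{eq:decouple}
\end{equation}

Let $H$ project onto the range of $B_1$. Then
\[
 \ell_B(m)\geq-\tfrac12\|H\varepsilon'\|^2-\|B_2\|_{\mathrm{op}}^{1/2}\|\varepsilon'\|\,\|m-\beta^0\|.
\]
Uniformly over $\|m\|^2\leq Cp$, we thus have $\ell_B(m)\geq-\op(p)$. If also $H(m-\beta^0)=0$, then $\ell_B(m)=\op(p)$. By \eqref{eq:growth}, the minimizers in \eqref{eq:program} satisfy $\|m\|^2\leq Cp$ with probability tending to one. Hence $\mathcal M(\lambda)\geq\ell_1+\sum_gG_g(\lambda,h_g)-\op(p)$.

For the reverse bound, let $\widehat m_g$ be the least-norm minimizer of $\widetilde\phi_{g,\lambda}(m_g)-h_g^\top m_g$. Since $\widetilde\phi_{g,\lambda}$ is even, $\widehat m_g$ is an odd function of $h_g$. By \eqref{eq:growth}, $\|\widehat m_g\|\leq C(1+\|h_g\|)$. The blocks of $\widehat m-\beta^0$ are therefore independent and centered, with bounded second moments. It follows that $\E\|H(\widehat m-\beta^0)\|^2\leq C\operatorname{rank}H=o(p)$.

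Convexity and \eqref{eq:growth} give
\[
 |\widetilde\phi_{g,\lambda}(x)-\widetilde\phi_{g,\lambda}(x')|\leq C(1+\|x\|+\|x'\|)\|x-x'\|.
\]
Evaluate \eqref{eq:program} at $\widehat m-H(\widehat m-\beta^0)$ and apply Cauchy--Schwarz. For each fixed $\lambda$, this proves
\begin{equation}
 \mathcal M(\lambda)=\ell_1+\sum_gG_g(\lambda,h_g)+\op(p).
 \label{eq:Mlimit}
\end{equation}

The mass of a support $S$ under $\Pi_{g,h}$ is proportional, up to bounded factors, to $\exp\{h_S^\top(I+D_{SS})^{-1}h_S/2\}$. This is largest for the full support, whose mass is thus bounded below. Take the product with unit variances centered at the conditional mean on the full support. It shows that $0\leq G_g\leq C$ for all $h$. By independence, we may replace $G_g(\lambda,h_g)$ by $\bar G_g(\lambda)$ in \eqref{eq:Mlimit}.

The function $G_g$ is upper semicontinuous in $(D_g,b,h)$ and decreases to zero with $\lambda$. By Dini's theorem this convergence is uniform on compact sets. Boundedness and tightness of the $h_g$ then give
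\begin{equation}
 \sup_{p,g}\bar G_g(\lambda)\to0\qquad\text{as }\lambda\downarrow0.
 \label{eq:dini}
\end{equation}
The $\bar G_g$ are also concave and nondecreasing, so they are equicontinuous. As $\mathcal M$ is monotone, $\mathcal M(\lambda)=\ell_1+\sum_g\bar G_g(\lambda)+\op(p)$ uniformly in $\lambda$. Theorem~\ref{thm:capacity} completes the proof and also gives $-\log\mathcal Z=\ell_1+\op(p)$.
\end{proof}

\subsection{General designs}
\begin{proof}[Proof of Proposition~\ref{prop:general}]
By data processing, it suffices to treat the unrestricted family. Let $H$ project onto the leading $r$ left singular vectors of $X$. The set $S=\{j:\|HX_j\|^2\geq c_0/2\}$ has at least $c_0p/(2C_0)$ elements. Put $s_0=\omega|S|/2$.

A posterior draw and $y$ have the same joint law as $(\beta^0,y)$. By Markov's inequality, with probability tending to one,
\[
 \E_\Pi e^{\|H(y-X\beta)\|^2/4}\leq2^{r/2}p,\qquad \Pi\Bigl(\sum_{j\in S}\gamma_j<s_0\Bigr)\leq e^{-c_1p}.
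\]
With the same qualification, $-\log\mathcal Z\leq\mathcal L\{N(\beta^0,I)\}\leq\ell_*+C_1p$, so $\mathrm d\Pi/\mathrm dP\leq e^{C_1p}$.

Let $Q\in\mathcal Q_K$ and $t=\KL(Q\|\Pi)+r+\log p$. The Gibbs variational formula gives $\E_Q\|H(y-X\beta)\|^2\leq4t$. Hence $\sum_{j\in S}\E\Var(\beta_j\mid U)\leq8t/c_0$. Let $E$ be the event that $\beta_S$ lies within squared distance $16t/c_0$ of some component mean. Then $Q(E)\geq1/2$.

Given $s$ active coordinates in $S$, a volume bound shows that each of these $K$ balls has prior probability at most $\{16et/(c_0s)\}^{s/2}$. Suppose $t\leq cpK^{-C/p}$, with $c$ small and $C$ large. Then
\[
 \Pi(E)\leq e^{-c_1p}+Ke^{C_1p}(C_2t/p)^{s_0/2}\leq2e^{-c_1p}.
\]
By \eqref{eq:binary}, $t\geq c_1p/2-2\log2$. This is a contradiction for small $c$ and large $p$.
\end{proof}

\subsection{Inclusion probabilities}
Write $\pi_j(h)=\Pi_{j,h}(\gamma_j=0)$. The next lemma is uniform over $c_0\leq D_j,b_j\leq C_0$, and we drop the index $j$.

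\begin{lemma}[Overconfidence]
\label{lem:over}
\textup{(a)} For every $M$ there is $\lambda_1\in(0,1]$ such that $G(\lambda_1,h)\geq M\lambda_1$ for all $h$.

\textup{(b)} For all $M,\lambda_0>0$ there is $h_0$ with the following property. Suppose $|h|\geq h_0$, $\lambda_0\leq\lambda\leq1$ and $J(\mu;\lambda,h)\leq G(\lambda,h)+\pi(h)$. Then $\bar\mu(\gamma=0)\leq\pi(h)/M$.
\end{lemma}

\begin{proof}
(a) Suppose $J(\mu;\lambda,h)\leq M\lambda$. Then $\KL(\bar\mu\|\Pi_h)\leq M\lambda$, $\E\Var(\beta\mid U)\leq2M\lambda/c_0$ and $\I(\mu)\leq M$. Uniformly in $h$, the slab of $\Pi_h$ has mass bounded below and density bounded above. Consider the event
\[
 \{\gamma=1,\ |\beta-\E(\beta\mid U)|\leq\lambda^{1/4}\}.
\]
By the Pinsker and Chebyshev inequalities, its probability is at least $c$ for small $\lambda$. Under the product of the marginal laws of the state and the label, its probability is at most $C\lambda^{1/4}+\sqrt{M\lambda}$. For small $\lambda$, \eqref{eq:binary} then contradicts $\I(\mu)\leq M$.

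(b) Put $s=\bar\mu(\gamma=0)$ and assume $s>0$. All limits here are uniform as $|h|\to\infty$. Since $J\leq C$ and $\pi\to0$, \eqref{eq:binary} gives $s\to0$.

The slab of $\Pi_h$ is a Gaussian law $N_h$ with variance at most one and mean $t$, where $|t|\to\infty$. Let $\mu'$ be the local mixture obtained by conditioning on $\gamma=1$. Let $J'$ be \eqref{eq:J} evaluated at $\mu'$, with $N_h$ in place of $\Pi_h$. Then $J'=J(\mu')+\log(1-\pi)\geq G-2\pi$.

Write $\alpha_u$ and $t_u$ for the inclusion probability and active mean of component $u$. Write $\I_\gamma$ for the mutual information between $\gamma$ and $U$. The chain rules for divergence, information and variance give
\begin{equation}
 J(\mu)\geq(1-s)J'+\lambda\I_\gamma+\tfrac b2\E\{\alpha_U(1-\alpha_U)t_U^2\}.
 \label{eq:chain}
\end{equation}
In particular $J'\leq C$. Therefore
\[
 \E\{(t_U-t)^2\mid\gamma=1\}\leq2\{\KL(\bar\mu'\|N_h)+\I(\mu')\}\leq C/\lambda_0.
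\]
Let $E$ be the set of labels with $\alpha_u<1/2$ or $|t_u|<|t|/2$. Then $\Pr(E)\leq2s+C/(\lambda_0t^2)\to0$.

If $\Pr(E\mid\gamma=0)\geq1/2$, then \eqref{eq:binary} gives $\I_\gamma\geq s[\frac12\log\{1/\Pr(E)\}-\log2]$. Otherwise $\E\{\alpha_U(1-\alpha_U)t_U^2\}\geq st^2/16$. In both cases the last two terms of \eqref{eq:chain} total at least $M_hs$, where $M_h\to\infty$. Hence $G+\pi\geq G-2\pi+(M_h-C)s$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pip}]
Any $Q\in\mathcal Q_K$ with $\KL(Q\|\Pi)=O_{\mathbb P}(p)$ has a mean satisfying $\|m\|^2\leq2\{\mathcal L(Q)-\ell_*\}=O_{\mathbb P}(p)$. By \eqref{eq:converse} and \eqref{eq:decouple}, its coordinate mixtures obey
\begin{equation}
 \sum_jJ_j(\mu_j;\lambda,h_j)\leq\KL(Q\|\Pi)+\lambda\log K+\op(p).
 \label{eq:stable}
\end{equation}
Take $\lambda=0$ and use Pinsker's inequality. Whenever $\KL(Q\|\Pi)=\op(p)$,
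\begin{equation}
 \frac1p\sum_j|Q(\gamma_j=0)-\pi_j(h_j)|=\op(1).
 \label{eq:truepip}
\end{equation}
By Lemma~\ref{lem:sample} some mixture has divergence below $1/p$. So \eqref{eq:truepip} also holds for $Q=\Pi$.

(i) Let $\log K_p\leq Rp$, and let $\lambda_p$ attain the maximum in Theorem~\ref{thm:curve}. Lemma~\ref{lem:over}(a) with $M=R+1$ shows that this maximum is at least $\lambda_1p$. By \eqref{eq:dini}, $\lambda_p\geq\lambda_0$ for a fixed $\lambda_0>0$. Theorem~\ref{thm:curve}, \eqref{eq:stable} and the law of large numbers give
\[
 \sum_j\{J_j(\mu_j;\lambda_p,h_j)-G_j(\lambda_p,h_j)\}=\op(p),
\]
and each summand is nonnegative.

Choose $h_0$ from Lemma~\ref{lem:over}(b) with $2M$ in place of $M$. Since $D_j\geq c_0$, a positive fraction of predictors have $h_0\leq|h_j|\leq h_0+1$, with probability tending to one. For these, $\pi_j(h_j)$ is bounded below. All but $\op(p)$ of them therefore satisfy the hypothesis of the lemma. By \eqref{eq:truepip}, all but $\op(p)$ also satisfy $\Pi(\gamma_j=0)\geq\pi_j(h_j)/2$. This proves (i).

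(ii) If $\log K_p/p\to\infty$, then Theorem~\ref{thm:curve}, \eqref{eq:dini} and $\bar G_j\leq C$ give $a_{K_p}=\op(p)$. Apply \eqref{eq:truepip} to $Q_p$ and to $\Pi$. Otherwise (i) applies along a subsequence.

(iii) The corrected objective is $\ell(m)+\sum_j\{\KL(Q_j\|P_j)+D_j\Var_Q(\beta_j)/2\}$. Among all laws with mean $m_j$, the $j$th term is minimized by the tilt $\Pi_{j,h'}$ with that mean, which is Bernoulli--Gaussian. The resulting problem in $m$ is convex and coercive, as in Proposition~\ref{prop:lower}. Its minimum is at most $\mathcal M(0)=\ell_1+\op(p)$. As in \eqref{eq:decouple}, the objective also equals $\ell_1+\sum_j\KL(Q_j\|\Pi_{j,h_j})+\ell_B(m)$. At the minimizer $\|m\|^2=O_{\mathbb P}(p)$, so the sum is $\op(p)$. Thus \eqref{eq:truepip} holds for $Q^\circ$.
\end{proof}

\subsection{Proof of the weak-factor limit}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{Gaussian limit.} Represent $X^\top y$ as in the proof of Theorem~\ref{thm:curve}, now writing the factor noise as $p^{-1/2}F\varepsilon'$ with $\varepsilon'\sim N(0,I_r)$. The triples $\theta_j=(d_j,f_j,h_j)$ are independent copies of $\theta$. Put $\Pi^\circ=\bigotimes_j\Pi_{\theta_j}$ and $S(\varphi)=p^{-1/2}\sum_j\varphi(\theta_j,\beta_j)$. Completing the square gives
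\begin{equation}
 \frac{\mathrm d\Pi}{\mathrm d\Pi^\circ}=\frac1{Z_p}\exp\{-\tfrac12\|S(\zeta)-\xi_p\|^2\},\qquad
 \xi_p=p^{-1/2}\sum_j\zeta(\theta_j,\beta_j^0)+\varepsilon'.
 \label{eq:tilt}
\end{equation}
The vectors $\xi_p$ are tight. It suffices to prove convergence for almost every sequence $(\theta_j)$ and all deterministic sequences $\xi_p\to\xi$, since this implies locally uniform convergence in $\xi$. We condition on $(\theta_j)$ from now on.

Write $\mathcal N(s,\Sigma)$ for the Gaussian process indexed by $\mathcal H$ with mean $\langle s,\cdot\rangle$ and covariance $\langle\cdot,\Sigma\,\cdot\rangle$. Below, $\Sigma-I$ always has finite rank, so densities and divergences are finite-dimensional. Under $\Pi^\circ$, the strong law and Lindeberg's theorem show that $S$ converges to $\mathcal N(0,I)$ in finite-dimensional distributions and second moments. This holds almost surely for any countable set of functions. Weak convergence of the empirical law of $(\theta_j)$ extends it to all bounded continuous functions in $\mathcal H$, jointly with $\zeta$. By \eqref{eq:tilt}, $Z_p$ has a positive limit. Under $\Pi$, the limit of $S$ is $\mathcal N(s,\Omega^{-1})$, where $s=\Omega^{-1}(\xi^\top\zeta)$.

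For a channel $U$, let $e_i$ be orthonormal eigenvectors belonging to the $x_i$. Set
\[
 \Sigma_U=\Omega^{-1/2}\Bigl\{I+\sum_i(x_i-1)e_i\otimes e_i\Bigr\}\Omega^{-1/2}.
\]
Then
\begin{equation}
 \Sigma_U\succeq I-T_U,\qquad\KL\{\mathcal N(s,\Sigma_U)\|\mathcal N(s,\Omega^{-1})\}=\Psi(U).
 \label{eq:sigma}
\end{equation}

\emph{Lower bound.} Let $Q=\sum_kw_k\bigotimes_jq_{kj}\in\mathcal Q_{K_p}$, and suppose $\KL(Q\|\Pi)\to L<\infty$ along a subsequence. By \eqref{eq:tilt}, $\KL(Q\|\Pi^\circ)\leq C$. As in the proof of Proposition~\ref{prop:lower},
\[
 \sum_j\KL(Q_j\|\Pi_{\theta_j})\leq C,\qquad\sum_j\sum_kw_k\KL(q_{kj}\|\Pi_{\theta_j})\leq C+\log K_p.
\]
Draw $j$ uniformly, $k$ from $w$, and $\beta_j$ from $q_{kj}$. The first bound implies that $(\theta_j,\beta_j)$ converges in law to $(\theta,\beta)$. Hence the pair $(\theta_j,q_{kj})$ is tight, where laws on $\R$ carry the weak topology. Let $U=(\theta,q)$ be a subsequential limit.

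Drawing $\beta$ from $q$ reproduces the joint law of $(\theta,\beta)$. The second bound and lower semicontinuity give $\I(U)=\E\KL(q\|\Pi_\theta)\leq R$. In particular $q$ almost surely has finite divergence from $P_1$. A weak limit of Bernoulli--Gaussian laws with this property is again Bernoulli--Gaussian. So $U$ is a channel for the family in use.

Let $\varphi$ be a finite, linearly independent vector of bounded continuous functions in $\mathcal H$. Given $k$, $S(\varphi)$ is a sum of independent terms of size $O(p^{-1/2})$. Uniformly in $k$, its law is weakly close to the Gaussian with the same mean $s_k$ and covariance $V_k$. The $V_k$ are bounded, and
\[
 \sum_kw_kV_k\to\E\Cov(\varphi\mid U)=\langle\varphi,(I-T_U)\varphi\rangle.
\]
By \eqref{eq:binary}, $S(\varphi)$ is tight under $Q$, and hence so is $s_k$. Along a further subsequence, $S(\varphi)$ converges to a mixture of Gaussians whose average component covariance is the displayed matrix.

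By data processing and lower semicontinuity, this limit has divergence at most $L$ from a Gaussian with covariance $V_0=\langle\varphi,\Omega^{-1}\varphi\rangle$. It thus has a finite covariance $V\succeq\langle\varphi,(I-T_U)\varphi\rangle$. Gaussians maximize entropy at fixed covariance, so $L\geq\frac12\sum_i(y_i-1-\log y_i)$, where the $y_i$ are the eigenvalues of $V_0^{-1}V$.

Bounded continuous functions are dense in $\mathcal H$, because centering given $\theta$ preserves continuity. Let $\varphi_i\to\Omega^{1/2}e_i$. Then $V_0\to I$ and $\langle\varphi,(I-T_U)\varphi\rangle\to\diag(x_i)$. The function $y-1-\log y$ increases for $y\geq1$, so monotonicity of eigenvalues gives $L\geq\Psi(U)$.

\emph{Upper bound when $R=0$.} A channel of rate zero has $T_U=0$ and $\Sigma_U=I$. Write $s=t^\top\zeta$. The law $Q\propto e^{t^\top S(\zeta)}\Pi^\circ$ is a Bernoulli--Gaussian product. The third cumulant of $\Pi_\theta$ is bounded uniformly in $h$. Taylor expansion therefore gives $\KL(Q\|\Pi^\circ)\to t^\top\Gamma t/2$, and the mean and covariance of $S(\zeta)$ under $Q$ tend to $\Gamma t$ and $\Gamma$. By \eqref{eq:tilt}, $\KL(Q\|\Pi)$ tends to $\KL\{\mathcal N(s,I)\|\mathcal N(s,\Omega^{-1})\}$, which is the stated value of $\Psi_0$.

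\emph{Regularizing a channel when $R>0$.} Fix $U$ with $\I(U)\leq R$, and put $\Delta=\Sigma_U-I\succeq-T_U$. Take $0<\epsilon<\delta<1$. Let $U'$ equal $U$, $(\theta,\beta)$ or $\theta$ with probabilities $1-\delta$, $\epsilon$ and $\delta-\epsilon$. The choice is made independently and recorded in $U'$. The associated operator $T'=(1-\delta)T_U+\epsilon I$ is invertible.

Next obtain $\beta'$ from $(\theta,\beta)$ as follows. Keep zero fixed, and on the Gaussian slab of $\Pi_\theta$ take an Ornstein--Uhlenbeck step with correlation $\sqrt{1-\delta}$. This kernel is reversible for $\Pi_\theta$. It defines a self-adjoint contraction $O$ on $\mathcal H$, which tends strongly to $I$ as $\delta\to0$.

The law $q_{U'}$ of $\beta'$ given $U'$ lies in $\mathcal F$. Put $\iota=\log(\mathrm dq_{U'}/\mathrm d\Pi_\theta)(\beta')$. By data processing,
\[
 \E\iota\leq(1-\delta)R+\epsilon\{\log2+\tfrac12\log(1/\delta)\}<R
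\]
once $\epsilon$ is small. The transition density on the slab is at most $C\delta^{-1/2}$. The atom and the slab of $\Pi_\theta$ each have mass at least $ce^{-h^2/2}$. Thus $\iota\leq C_\delta(1+h^2+\beta'^2)$. Also $\Pr(\iota<-t)\leq e^{-t}$, so $\iota$ has moments of all orders.

\emph{Reweighting the labels.} Let $\mathcal K$ be the space of square-integrable functions of $U'$ that are centered given $\theta$. Let $\mathsf E:\mathcal H\to\mathcal K$ send $\varphi$ to $\E\{\varphi(\theta,\beta)\mid U'\}$, so that $\mathsf E^*\mathsf E=T'$. Put $\mathsf L=\mathsf ET'^{-1}$. Then $\mathsf L^*\mathsf E=I$, and $\mathsf LT'\mathsf L^*$ is an orthogonal projection. Since $(1-\delta)\Delta\succeq-T'$,
\[
 \widetilde\Delta:=(1-\delta)^2\mathsf L\Delta\mathsf L^*\succeq-(1-\delta)I.
\]
Hence $\mathcal N(\mathsf Ls,I+\widetilde\Delta)$ is a nondegenerate Gaussian process on $\mathcal K$. Let $v$ be an orthonormal basis of the finite-dimensional span of the $\mathsf L\zeta_a$ and the range of $\widetilde\Delta$. This basis does not depend on $\xi$. The density of the process relative to $\mathcal N(0,I)$ is a continuous function $g$ of the coordinates indexed by $v$. Choose nonnegative, continuous, compactly supported functions $g_N\uparrow g$.

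Given $(\theta_j)$, draw the pairs $(U_j',\beta_j')$ independently and put $V=p^{-1/2}\sum_jv(U_j')$. Reweight their joint law by $g_N(V)$. The weight involves only the labels, so the new law $Q$ of $\beta'$ is a mixture of the products $\bigotimes_jq_{U'_j}$. Its density relative to $\Pi^\circ$ is
\[
 q=\E\{g_N(V)\mid\beta'\}/\E g_N(V),
\]
which is bounded uniformly for large $p$.

The conditional mean of $v$ given $(\theta,\beta')$ is $\bar v=O\mathsf E^*v$. Given $(\theta_j,\beta_j')_{j\geq1}$, the strong law almost surely verifies Lindeberg's condition for $V-S(\bar v)$. Its limit is $N(0,I-\langle\bar v,\bar v\rangle)$. Let $\bar g_N$ and $\bar g$ be the convolutions of $g_N$ and $g$ with this limit. Uniform continuity gives $\E\{g_N(V)\mid\beta'\}-\bar g_N\{S(\bar v)\}\to0$. Therefore
\[
 \KL(Q\|\Pi)=\E_{\Pi^\circ}\bigl[q\log q+\tfrac12q\|S(\zeta)-\xi_p\|^2\bigr]+\log Z_p
\]
converges to the same expression for the Gaussian process, with $q$ proportional to $\bar g_N$. Here we used boundedness of $q$ and uniform integrability of $\|S(\zeta)\|^2$. As $N\to\infty$, dominated convergence replaces $\bar g_N$ by $\bar g$.

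To identify $\bar g$, take a standard Gaussian process indexed by centered functions of $(U',\beta')$ and reweight it by $g$. Then $\bar g$ is the density of its restriction to functions $\varphi(\theta,\beta')$. The projection of such a function onto $\mathcal K$ is $\mathsf EO\varphi$. Since $\mathsf L^*\mathsf E=I$, the restriction has law $\mathcal N\{Os,I+(1-\delta)^2O\Delta O\}$. As $\delta\to0$, we have $Os\to s$, and $O\Delta O\to\Delta$ in trace norm. By \eqref{eq:sigma}, the limiting divergence tends to $\Psi(U)$.

\emph{Reduction to $K_p$ components.} Lemma~\ref{lem:sample} with $P'=\Pi$ shows that sampling $K=K_p$ components adds at most
\[
 \E_Q\log\{1+e^{\sum_j\iota_j}/(Kq)\}
\]
to the expected divergence, where $\E_Q$ includes the labels. We have $\log(1+x/q)\leq\log(1+px)+\log_+\{1/(pq)\}$ and $\E_Q\log_+\{1/(pq)\}\leq1/p$. As the reweighting is bounded, the addition is at most
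\[
 1/p+C\,\E\log\{1+p\,e^{\sum_j\iota_j}/K\},
\]
with the expectation under the unweighted law. Now $\E\iota<R$ and $\iota$ has a finite sixth moment. So the average of the last expectation over $(\theta_j)$ is $O(p^{-2})$, and it tends to zero almost surely.

Take a minimizing sequence of channels and rational $\delta,\epsilon$. This involves only countably many null sets. We obtain $\limsup a_{K_p}\leq\inf\{\Psi(U):\I(U)\leq R\}$. The lower bound shows that $a_{K_p}$ converges to this infimum and that the infimum is attained.

\emph{The threshold.} Now let $\mathsf E$ denote conditional expectation given $U$, so that $T_U=\mathsf E^*\mathsf E$. Let $W:\R^r\to\mathcal H$ send $t$ to $t^\top\zeta$. We have $\Psi(U)=0$ exactly when $I-T_U\preceq\Omega^{-1}$, that is, when
\[
 W(I+\Gamma)^{-1}W^*\preceq\mathsf E^*\mathsf E.
\]
The lemma of \citet{douglas1966} states that bounded operators satisfy $A_1A_1^*\preceq A_2A_2^*$ if and only if $A_1=A_2N$ for a contraction $N$. The condition is thus equivalent to the existence of $v(U)\in\R^r$ with $\E(v\mid\theta,\beta)=\zeta$ and $\E vv^\top\preceq I+\Gamma$. The second requirement says that $\E(v-\zeta)(v-\zeta)^\top\preceq I$.

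Projecting each $v_a$ onto the closed range of $\mathsf E$ preserves both requirements. This subspace is invariant under multiplication by bounded functions of $\theta$. Then $f_av_b-f_bv_a$ lies in it and also in its orthogonal complement $\ker\mathsf E^*$, so it vanishes. Hence $v=f\{\psi-\E(\beta\mid\theta)\}$ for a scalar $\psi(U)$. The two requirements become the constraints in \eqref{eq:threshold}.

Suppose $\Psi_R=0$ for all $R>R_0$. A diagonal choice gives $\log K_p/p\to R_0$ with $a_{K_p}\to0$, so $\Psi_{R_0}=0$. The zero set of $\Psi_R$ is therefore closed, and the minimum in \eqref{eq:threshold} is attained. It is positive because $\Psi_0>0$. It is finite because $U=(\theta,\psi)$, with $\psi=\beta+N(0,1/\E\|f\|^2)$, is a feasible Bernoulli--Gaussian channel of finite rate.
\end{proof}

\end{document}
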